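# Equal Pulls for Equal Arms: The Price of Parity in Combinatorial Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum selection quotas protect the arms of a bandit from starvation, but they allow one of two equally good arms to be pulled far more often than the other. We determine what it costs to rule this out. At most $m$ of $N$ arms are pulled in each of $T$ rounds, and the objective is a concave $L$-Lipschitz function of the average reward. We require that, with probability $1-\delta$, all arms with the same mean and the same quota finish with selection fractions within $\varepsilon$ of one another. We prove that the minimax expected regret is

$$
\Theta\Big(L\min\Big\{mT,\ \Big(\sqrt{mN}+\min\big\{m/\varepsilon,\ m^{5/4}\varepsilon^{-3/4},\ \sqrt{mN^3}\big\}\Big)\sqrt{T\ln(1/\delta)}\Big\}\Big).
$$

This holds with universal constants when $N\ge 2m$, $T\ge N/m$, $1/T\le\varepsilon\le1/4$, $\delta\le1/N$, the arms share a quota of at most $m/(2N)$, and the objective has slope at least $L/2$. The expected quota shortfall may be a small constant fraction of $mT$. Our algorithm handles arbitrary feasible quotas and non-monotone objectives, with $\ln(N/\delta)$ in place of $\ln(1/\delta)$. Up to logarithmic factors, the lower bound persists when $\delta=1/2$, and also when each pair of equal arms is protected only in mean absolute difference.

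## 1. Introduction

In a fair multi-armed bandit (MAB) problem, each arm must receive a prescribed fraction of the rounds. The arms may be wireless clients, advertisers or items in a catalogue. Chen, Zhuang, Liu, Xu and Lau (2025) study the combinatorial version with a concave objective. For their algorithm, CMF, they state a regret bound of $\mathcal O(L\sqrt{mNT\ln(NT/\delta)})$.

At the end of their Section 4.3 they point out a limitation. CMF may give very different numbers of pulls to two arms with the same expected reward. They mention equal treatment of such arms as an alternative notion of fairness, and leave its trade-off with reward unexamined. We ask how far their guarantee can be strengthened in this direction.

The requirement looks harmless. The benchmark can always treat equal arms equally. Moreover, only the final counts matter, so an algorithm may explore unevenly and compensate later. Nevertheless, parity can multiply the regret by $N$. Under the assumptions in the abstract, and for long horizons, the minimax regret is as follows. Here $\varepsilon_0=\min\{\sqrt{m/N},\,m/N^{2/3}\}$, and some ranges may be empty.

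| Tolerance | Order of the regret divided by $L\sqrt{T\ln(1/\delta)}$ |
|---|---|
| $\varepsilon\ge\varepsilon_0$ | $\sqrt{mN}$ |
| $1/m\le\varepsilon\le\varepsilon_0$ | $m/\varepsilon$ |
| $m/N^2\le\varepsilon\le\min\{1/m,\varepsilon_0\}$ | $m^{5/4}\varepsilon^{-3/4}$ |
| $\varepsilon\le m/N^2$ | $\sqrt{mN^3}$ |

With a single play, the rate is unaffected down to tolerance $N^{-2/3}$. It then grows as $\varepsilon^{-3/4}$ and saturates at tolerance $N^{-2}$.

The exponents have a common explanation. Arrange the means on a ladder of $k$ rungs, with $m$ arms on the top rung. Neighbouring rungs at distance $\sqrt{(m+k)/(mT)}$ cannot be told apart, so the pull count can rise by only about $\varepsilon T$ per rung. The allocation therefore stays nearly flat as long as $k\varepsilon T\lesssim mT/(m+k)$. The longest such ladder has $k\asymp\min\{N,1/\varepsilon,\sqrt{m/\varepsilon}\}$, and it costs $k\sqrt{m(m+k)T}$.

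Our contributions are the following.

- We prove a lower bound for algorithms that provide parity only at the final round, even if they miss the quotas by a small linear amount (Theorem 2).
- We give a deterministic algorithm that maintains parity in every round (Theorem 1). Under the assumptions above, the two bounds agree up to universal constants (Corollary 1).
- We show that the same rates hold, up to logarithmic factors, if one only asks that $\mathbb E|n_i-n_j|\le\varepsilon T$ for the pull counts of each pair of equal arms (Theorem 3).

## 2. Related Work

Quota constraints for combinatorial bandits were studied by Li, Liu and Ji (2019), using virtual queues. Agrawal and Devanur (2014) handle concave objectives by Fenchel duality. Chen et al. (2025) combine these techniques. We use both, together with a confidence radius of the type introduced by Audibert and Bubeck (2009). None of these works equalizes the pulls of equal arms.

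The closest earlier result is due to Joseph, Kearns, Morgenstern and Roth (2016). For $m=1$, they require that a worse arm is never more likely to be selected than a better one, in any round. They obtain regret $\mathcal O(\sqrt{N^3T\ln(NT/\delta)})$ for $\delta<T^{-1/2}$, and they show that linear regret is unavoidable for $\Omega(N^3)$ rounds. They remark that both results also apply if one only demands equal selection probabilities for equal means. We owe two ideas to them: chains of overlapping confidence intervals, and a prior under which neighbouring arms may coincide.

Their lower bound relies on exact equality of probabilities in every round. It does not cover an algorithm that has a tolerance, or one that repairs imbalances later. We show that the $N^{3/2}$ rate survives both relaxations, find the tolerance at which it ends, and determine the rest of the trade-off, including its dependence on $m$. Liu et al. (2017) relax per-round fairness to a smoothness condition, but they measure a calibration regret instead of lost reward.

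Another line of work concerns the stability of pull counts. Kalvit and Zeevi (2021) show that UCB asymptotically splits its pulls evenly between tied optimal arms, whereas Thompson sampling need not. Chen and Lu (2026) prove that worst-case regret times the worst-case standard deviation of a pull count is $\Omega(T^{3/2})$ for algorithms with sublinear regret, and they nearly attain this bound. Wang, Ye and Zhong (2026) give a finite-time version that accounts for the number of arms.

The argument of Chen and Lu also uses the fact that counts change slowly between indistinguishable means. Stability, however, compares different runs, while parity compares arms within one run. A hard instance for parity must place actual arms on the intermediate levels, and those arms consume pulls. This is the source of the exponent $3/4$ and of the saturation.

## 3. System Model

There are $N$ arms and a known horizon $T$. The $u$-th pull of arm $i$ returns $X_{i,u}\in[0,1]$. These variables are independent, and those of arm $i$ have a common unknown law with mean $\mu_i$.

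In round $t$ the algorithm pulls a set $S_t$ of at most $m\le N$ arms and observes their rewards. We write $\boldsymbol Y(t)$ for the indicator vector of $S_t$ and $\rho_t$ for the sum of these rewards. The total reward is $R=\sum_t\rho_t$. Arm $i$ has been pulled $n_i(t)$ times after $t$ rounds, and $n_i=n_i(T)$.

Each arm has a known quota $\xi_i\in[0,1]$, with $\sum_i\xi_i\le m$.

**Assumption 1.** *The objective $f:[0,m]\to\mathbb R$ is known, concave and $L$-Lipschitz.*

### 3.1 Objective and Performance Metrics

Let $\Omega=\{\boldsymbol x\in[0,1]^N:\sum_ix_i\le m\}$, and let $\boldsymbol x^*$ maximize $f(\boldsymbol\mu\cdot\boldsymbol x)$ over all $\boldsymbol x\in\Omega$ with $\boldsymbol x\ge\boldsymbol\xi$. As in Chen et al. (2025), we measure the regret and the total quota shortfall:

$$
\mathrm{Reg}_T=T\big(f(\boldsymbol\mu\cdot\boldsymbol x^*)-f(R/T)\big),\qquad
\mathrm{Vio}_T=\sum_i(\xi_iT-n_i)_+ .
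$$

An algorithm is *quota-respecting* if $\mathbb E\,\mathrm{Vio}_T\le mT/128$ on every instance.

### 3.2 Parity

Fix an integer $D\in\{1,\dots,T\}$ and put $\varepsilon=D/T$. Fix $\delta\in(0,1/2]$.

**Definition 1.** *Two arms are* twins *if they have the same mean and the same quota. An algorithm has* $(\varepsilon,\delta)$-parity *if, on every instance, with probability at least $1-\delta$ all pairs of twins satisfy $|n_i-n_j|\le D$.*

Throughout, we write

$$
\Psi=\min\big\{m/\varepsilon,\ m^{5/4}\varepsilon^{-3/4},\ \sqrt{mN^3}\big\},\qquad
\ell=\ln\frac1\delta,\qquad \Gamma=\ln\frac{4N^2}{\delta}.
$$

The lower bounds use one further assumption.

**Assumption 2.** *We have $N\ge2m$, all quotas equal some $\xi\le m/(2N)$, and $f(y)-f(y')\ge\frac L2(y-y')$ whenever $y\ge y'$.*

Both $f(y)=Ly$ and the strictly concave function $f(y)=L(y-y^2/(4m))$ qualify.

## 4. Algorithm Design

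By rescaling $f$, we take $L=1$ in this section and in the proof of Theorem 1.

### 4.1 Fenchel Duality

Define $f^\circ(\theta)=\max_{y\in[0,m]}\{f(y)-\theta y\}$. At every point, $f$ has a supergradient in $[-1,1]$. Hence

$$
f(y)=\min_{|\theta|\le1}\{f^\circ(\theta)+\theta y\}. \tag{1}
$$

We start from $\theta_1=0$. With $y_t$ a maximizer in $f^\circ(\theta_t)$, we update

$$
\theta_{t+1}=\Pi_{[-1,1]}\Big(\theta_t-\frac{\rho_t-y_t}{m\sqrt T}\Big), \tag{2}
$$

where $\Pi$ denotes projection.

### 4.2 Estimation of the Rewards

Let $A=4NT/\delta$. The confidence radius after $u$ pulls is

$$
w(0)=1,\qquad w(u)=\min\Big\{1,\sqrt{\ln(A/u)/u}\Big\}\quad(1\le u\le T).
$$

It is non-increasing in $u$. In round $t$, we write $\hat\mu_i$ for the empirical mean of arm $i$ (zero if the arm has not been pulled), and $w_i=w(n_i(t-1))$.

### 4.3 Selection Algorithm Design

Let $Q_i(t)=(\xi_it-n_i(t))_+$ and $V=\sqrt{mT/N}$. The index of arm $i$ in round $t$ is

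$$
I_i=\theta_t\hat\mu_i+w_i+Q_i(t-1)/V.
$$

We say that $j$ *blocks* $i$ in round $t$ if

$$
\xi_j=\xi_i,\qquad |\hat\mu_i-\hat\mu_j|\le w_i+w_j,\qquad n_j(t-1)\le n_i(t-1)-D.
$$

Thus $j$ might be a twin of $i$, and it has already fallen as far behind as parity permits. The algorithm passes a pull from a blocked arm to its blocker.

> **Algorithm 1.** In each round $t$:
> 1. Set $S_t=\emptyset$, and repeat steps (a)–(c) at most $m$ times.
>    - (a) Let $i\notin S_t$ have the largest index. If $I_i\le0$, go to step 2.
>    - (b) While some $j\notin S_t$ blocks $i$, replace $i$ by $j$.
>    - (c) Add $i$ to $S_t$.
> 2. Pull the arms in $S_t$, update the estimates, and update $\theta$ by (2).

Step (b) terminates because the pull count decreases at each replacement.

## 5. Theoretical Results

**Theorem 1.** *Under Assumption 1, on every instance, Algorithm 1 satisfies*

$$
\max\Big\{\frac{\mathbb E\,\mathrm{Reg}_T}{L},\ \mathbb E\,\mathrm{Vio}_T\Big\}\le B_T:=\big(16\sqrt{mN}+10\Psi\big)\sqrt{T\Gamma}.
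$$

*With probability at least $1-\delta$, all pairs of twins satisfy $|n_i(t)-n_j(t)|\le D$ for all $t\le T$.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\varepsilon\le1/4$. Let $\kappa=\lceil\ln N/\ell\rceil$. Every quota-respecting algorithm with $(\varepsilon,\delta)$-parity has a Bernoulli instance on which*

$$
\mathbb E\,\mathrm{Reg}_T\ge cL\min\Big\{mT,\ \big(\sqrt{mN}+\Psi/\kappa\big)\sqrt{T\ell}\Big\},
$$

*where $c>0$ is a universal constant.*

**Corollary 1.** *Suppose in addition that $T\ge N/m$. If $\delta\le1/N$, the minimax expected regret of quota-respecting algorithms with $(\varepsilon,\delta)$-parity is*

$$
\Theta\Big(L\min\big\{mT,\ (\sqrt{mN}+\Psi)\sqrt{T\ell}\big\}\Big).
$$

*For any $\delta\le1/2$, this expression is correct up to a factor $\mathcal O(\ln^{3/2}N)$.*

We use the maximal form of Hoeffding's (1963) inequality. If independent variables each lie in an interval of length $r$, then the probability that one of their first $n$ centered partial sums exceeds $x>0$ is at most $\exp(-2x^2/(nr^2))$.

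### 5.1 Bandit Analysis

Put $\phi(x)=\sqrt{x\ln(A/x)}$ on $[0,T]$, with $\phi(0)=0$. Since $A/T>e^2$, this function is increasing and concave, and $\phi'(x)\ge\frac14\sqrt{\ln(A/x)/x}$. Comparison with an integral gives, for positive integers $p,d$ with $pd\le T$,

$$
\sum_{s=1}^p w(sd)\le\frac{4\phi(pd)}d. \tag{3}
$$

In particular, $\sum_{u<n}w(u)\le5\phi(n)$ for $n\le T$. By concavity, every run satisfies

$$
W:=\sum_t\sum_{i\in S_t}w(n_i(t-1))\le5N\phi(mT/N)\le5\sqrt{mNT\Gamma}. \tag{4}
$$

Let $\bar X_{i,u}$ be the average of the first $u$ rewards of arm $i$, and define

$$
Z=\max_i\max_{1\le u\le T}\big(|\bar X_{i,u}-\mu_i|-w(u)\big)_+ .
$$

In every round, $|\hat\mu_i-\mu_i|\le w_i+Z$ for all $i$.

**Lemma 1.** *We have $\Pr(Z>0)\le\delta$ and $\mathbb EZ\le T^{-1/2}$.*

*Proof.* Fix $z\ge0$, an arm $i$, and a power of two $s\le T$. Suppose that $|\bar X_{i,u}-\mu_i|>w(u)+z$ for some $u\le T$ with $s\le u<2s$. Then $w(u)<1$, so the centered sum of the first $u$ rewards exceeds $\phi(s)+sz$ in absolute value. This has probability at most

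$$
2\exp\big(-(\phi(s)+sz)^2/s\big)\le 2(s/A)e^{-sz^2}.
$$

Summing over $i$ and $s$ at $z=0$ gives $4NT/A=\delta$. Integrating over $z$ gives $\mathbb EZ\le(N\sqrt\pi/A)\sum_s\sqrt s\le2\delta/\sqrt T$. □

**Lemma 2.** *If $Z=0$, then all twins satisfy $|n_i(t)-n_j(t)|\le D$ for all $t$.*

*Proof.* We use induction on $t$. The difference changes by at most one per round, so it suffices to consider $n_i(t-1)-n_j(t-1)=D$. Since $Z=0$ and $\mu_i=\mu_j$, arm $j$ blocks $i$. Step (b) therefore allows $i$ to enter $S_t$ only after $j$ has entered, and the difference cannot grow. □

**Lemma 3.** *In every run there are numbers $C_t\ge0$ with $\sum_tC_t\le10\Psi\sqrt{T\Gamma}$ such that, in round $t$,*

$$
\boldsymbol I\cdot\boldsymbol x\le\boldsymbol I\cdot\boldsymbol Y(t)+C_t\qquad\text{for all }\boldsymbol x\in\Omega. \tag{5}
$$

*Proof.* One execution of step (b) visits a chain $i_0,\dots,i_p$ and selects $i_p$. Each arm in the chain has the same quota as its predecessor and fewer pulls, so its queue $Q$ is at least as long. Hence

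$$
I_{i_s}-I_{i_{s+1}}\le|\hat\mu_{i_s}-\hat\mu_{i_{s+1}}|+w_{i_s}-w_{i_{s+1}}\le2w_{i_s}.
$$

Call $2\sum_{s<p}w_{i_s}$ the cost of the chain, and let $C_t$ be the total cost in round $t$.

The $r$-th chain of a round starts at an index that is positive and no smaller than the $r$-th largest index. If the loop stops at its $r$-th iteration, the $r$-th largest index is non-positive. The starting indices therefore sum to at least $\max_{\boldsymbol x\in\Omega}\boldsymbol I\cdot\boldsymbol x$. This proves (5).

We bound the total cost in two ways. First, $p<N$ and $w_{i_s}\le w_{i_p}$. So (4) gives

$$
\sum_tC_t\le2NW\le10\sqrt{mN^3T\Gamma}.
$$

This suffices if $\varepsilon<m/N^2$, because then $\Psi=\sqrt{mN^3}$.

Second, arm $i_s$ has at least $(p-s)D$ pulls. No arm has more than $T$ pulls, and all arms together have at most $mT$. Thus $pD\le T$ and $p^2D/2\le mT$, which gives

$$
pD\le y:=T\min\{1,\sqrt{2m\varepsilon}\}.
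$$

By (3), each chain costs at most $8\phi(y)/D$. If $\varepsilon\ge m/N^2$, then $y\ge T/N$, and so $\phi(y)\le\sqrt{y\Gamma}$. There are at most $mT$ chains. Therefore

$$
\sum_tC_t\le\frac{8m}{\varepsilon}\sqrt{y\Gamma}\le10\min\{m/\varepsilon,\ m^{5/4}\varepsilon^{-3/4}\}\sqrt{T\Gamma}.
$$

The two bounds together prove the lemma. □

### 5.2 Lyapunov-drift Analysis

*Proof of Theorem 1.* Parity follows from Lemmas 1 and 2.

Update (2) is projected subgradient descent on the convex functions $h_t(\theta)=f^\circ(\theta)+\theta\rho_t$. The subgradients $\rho_t-y_t$ have magnitude at most $m$. With step $\eta=1/(m\sqrt T)$, the standard bound (Zinkevich, 2003) is $1/(2\eta)+\eta m^2T/2=m\sqrt T$. By (1), this yields

$$
\sum_th_t(\theta_t)\le Tf(R/T)+m\sqrt T.
$$

Also by (1), $f(\boldsymbol\mu\cdot\boldsymbol x^*)\le f^\circ(\theta_t)+\theta_t\,\boldsymbol\mu\cdot\boldsymbol x^*$. Since $\theta_t$ and $S_t$ are determined before the rewards of round $t$ are drawn,

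$$
\mathbb E\,\mathrm{Reg}_T\le m\sqrt T+\mathbb E\sum_t\theta_t\,\boldsymbol\mu\cdot(\boldsymbol x^*-\boldsymbol Y(t)). \tag{6}
$$

Next, use $(a+b)_+^2\le(a_++b)^2$, $\|\boldsymbol\xi-\boldsymbol Y(t)\|_2^2\le2m$ and $\boldsymbol\xi\le\boldsymbol x^*$. They give

$$
\tfrac12\|\boldsymbol Q(t)\|_2^2-\tfrac12\|\boldsymbol Q(t-1)\|_2^2\le\boldsymbol Q(t-1)\cdot(\boldsymbol x^*-\boldsymbol Y(t))+m. \tag{7}
$$

In round $t$, let $G_i=\theta_t\mu_i+Q_i(t-1)/V$. Then $G_i-Z\le I_i\le G_i+2w_i+Z$, and (5) implies

$$
\boldsymbol G\cdot(\boldsymbol x^*-\boldsymbol Y(t))\le2mZ+2\sum_{i\in S_t}w_i+C_t. \tag{8}
$$

Divide (7) by $V$, sum over $t$, and add (6). By (8), (4) and Lemmas 1 and 3,

$$
\mathbb E\,\mathrm{Reg}_T+\frac{\mathbb E\|\boldsymbol Q(T)\|_2^2}{2V}\le3m\sqrt T+\sqrt{mNT}+10\big(\sqrt{mN}+\Psi\big)\sqrt{T\Gamma}.
$$

We have $\mathrm{Vio}_T=\|\boldsymbol Q(T)\|_1$ and $NV=\sqrt{mNT}$. Hence

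$$
\frac{\|\boldsymbol Q(T)\|_2^2}{2V}\ge\frac{\mathrm{Vio}_T^2}{2NV}\ge2\,\mathrm{Vio}_T-2\sqrt{mNT}.
$$

It follows that

$$
\mathbb E\,\mathrm{Reg}_T+2\,\mathbb E\,\mathrm{Vio}_T\le B_T. \tag{9}
$$

This proves the regret bound. For the shortfall, it remains to show that $\mathbb E\,\mathrm{Reg}_T\ge-\mathbb E\,\mathrm{Vio}_T$.

Let $\bar x_i=\mathbb En_i/T$ and $v=\sum_i(\xi_i-\bar x_i)_+\le\mathbb E\,\mathrm{Vio}_T/T$. Raise the deficient coordinates of $\bar{\boldsymbol x}$ to their quotas. If the sum now exceeds $m$, lower other coordinates by at most $v$ in total, keeping each at or above its quota. The result is feasible, and its inner product with $\boldsymbol\mu$ has changed by at most $v$. Jensen's inequality gives

$$
\mathbb Ef(R/T)\le f(\boldsymbol\mu\cdot\bar{\boldsymbol x})\le f(\boldsymbol\mu\cdot\boldsymbol x^*)+v,
$$

as required. □

### 5.3 Lower Bound Analysis

We now work under the hypotheses of Theorem 2. All instances are Bernoulli, with means in $[\frac12,\frac12+\Delta]$ for some $\Delta\le\frac14$. Each has a *top group* of $m$ arms of mean $\frac12+\Delta$ and a designated *bottom group* $\mathcal B$ of arms of mean $\frac12$. The *waste* of a run counts its unused pulls and its pulls of bottom arms beyond their quotas:

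$$
U=\Big(mT-\sum_in_i\Big)+\sum_{i\in\mathcal B}(n_i-\xi T)_+\ \ge0 .
$$

**Lemma 4.** *If $\mathbb EU\ge mT/64$, then $\mathbb E\,\mathrm{Reg}_T\ge L\Delta mT/256$.*

*Proof.* Put $\bar\mu=\frac12+\Delta$ and $\Delta_i=\bar\mu-\mu_i\in[0,\Delta]$. It is feasible to give every arm its quota and divide the remaining capacity evenly within the top group. Since $f$ is increasing, $\boldsymbol\mu\cdot\boldsymbol x^*\ge m\bar\mu-\xi\sum_i\Delta_i$. Consequently,

$$
T\boldsymbol\mu\cdot\boldsymbol x^*-\sum_i\mu_in_i\ge\bar\mu\Big(mT-\sum_in_i\Big)+\sum_i\Delta_i(n_i-\xi T)\ge\Delta(U-\mathrm{Vio}_T).
$$

The right side has expectation at least $\Delta mT/128$. Now use $\mathbb ER=\sum_i\mu_i\mathbb En_i$, Jensen's inequality and the lower bound on the slope of $f$. □

**Lemma 5.** *Let $\frac12\le p<p+g\le\frac34$. Let $\Lambda(u)$ be the likelihood ratio of $\mathrm{Ber}(p+g)$ to $\mathrm{Ber}(p)$ on the first $u$ terms of an i.i.d. $\mathrm{Ber}(p)$ sequence. If $\tau g^2\le\ell/2500$, then*

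$$
\Pr\Big(\min_{0\le u\le\tau}\Lambda(u)<\delta^{1/4}\Big)\le\delta^4.
$$

*Proof.* The increments of $\ln\Lambda$ lie in an interval of length at most $6g$. Their mean is at least $-g^2/((p+g)(1-p-g))\ge-6g^2$. The accumulated mean up to time $\tau$ is therefore at least $-\ell/20$. To fall below $-\ell/4$, a centered partial sum must fall below $-\ell/5$. The probability of this is at most $\exp(-2(\ell/5)^2/(36\tau g^2))\le e^{-4\ell}$. □

The first term of Theorem 2 needs only two levels.

**Lemma 6.** *On some instance, $\mathbb E\,\mathrm{Reg}_T=\Omega\big(L\min\{mT,\sqrt{mNT\ell}\}\big)$.*

*Proof.* Let $\tau=mT/N$ and $\Delta=\min\{\frac14,\frac1{50}\sqrt{\ell/\tau}\}$. Put every arm outside the top group in $\mathcal B$. By Lemma 4, it suffices to rule out $\mathbb EU<mT/64$.

Suppose that this inequality holds. With probability at least $7/8$ we have $U\le mT/8$. In that case the average count $\bar n$ of the top group satisfies

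$$
\bar n\ge\frac{mT-U-(N-m)\xi T}{m}\ge\xi T+\frac{3T}8 .
$$

Since $|\mathcal B|\ge N/2$, some $j\in\mathcal B$ has $\mathbb E(n_j-\xi T)_+\le mT/(32N)$. With probability at least $7/8$, this arm has $n_j<\xi T+mT/(4N)$. Hence the event

$$
E=\{n_j\le\tau,\ \bar n-n_j>T/4\}
$$

has probability at least $3/4$.

Raise $\mu_j$ to $\frac12+\Delta$, and denote the new law by $\Pr'$. Arm $j$ is now a twin of every top arm, so $\Pr'(E)\le\delta$. On the other hand, a change of measure and Lemma 5 give

$$
{\Pr}'(E)=\mathbb E\big[\mathbf 1_E\,\Lambda(n_j)\big]\ge\delta^{1/4}\big(\tfrac34-\delta^4\big)\ge\tfrac{11}{16}\delta^{1/4}>\delta .
$$

This is a contradiction. □

**The ladder.** Define

$$
k_0=\min\Big\{\frac N\kappa,\ \frac1\varepsilon,\ \sqrt{\frac m{\kappa\varepsilon}}\Big\}.
$$

Checking each of the three possible values of $k_0$ shows that

$$
\Psi/\kappa\le\max\big\{k_0m,\ k_0^{3/2}\sqrt{m\kappa}\big\}. \tag{10}
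$$

If $k_0<400$, the right side is $\mathcal O(\sqrt{mN})$, because $\kappa\le\lceil\log_2N\rceil\le N$. Theorem 2 then follows from Lemma 6. We therefore assume $k_0\ge400$, and set

$$
k=\lfloor k_0/400\rfloor,\qquad b=64\kappa,\qquad M=m+kb+k-1 .
$$

Since $M\le m+65\kappa k$, the definition of $k_0$ gives

$$
M\le\frac{3N}4,\qquad kD\le\frac{mT}{200M}. \tag{11}
$$

Finally, set

$$
\tau=\frac{4mT}M,\qquad g=\min\Big\{\frac1{4k},\ \frac1{50}\sqrt{\frac\ell\tau}\Big\},\qquad\Delta=kg .
$$

An arm at *level* $a\in\{0,\dots,k\}$ has mean $\frac12+ag$. We draw a random instance as follows.

- The top group has $m$ arms at level $k$. The bottom group has $N-M$ arms at level $0$.
- Each level $a$ has a fixed *anchor*, whose final count is denoted by $K_a$. The anchors of levels $0$ and $k$ belong to the bottom and top groups. The other $k-1$ anchors are separate arms.
- For each $a\in\{1,\dots,k\}$ there is a block $F_a$ of $b$ *floaters*. Independently, each is *high* (at level $a$) with probability $q=\delta^{3/4}/2$, and *low* (at level $a-1$) otherwise.

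From now on, probabilities include the draw of the instance. Let $H$ be the complete observed history, including the algorithm's random seed.

For $i\in F_a$, let $\Lambda_i(u)$ be the likelihood ratio of level $a$ to level $a-1$ on $X_{i,1},\dots,X_{i,u}$. The likelihood of $H$ factors over the arms. Given $H$, the floaters' levels are therefore independent, and the odds that $i$ is high equal $\frac q{1-q}\Lambda_i(n_i)$. In particular,

$$
\Lambda_i(n_i)\ge\delta^{1/4}\quad\Longrightarrow\quad\frac{\Pr(i\text{ high}\mid H)}{\Pr(i\text{ low}\mid H)}\ge\frac\delta2 . \tag{12}
$$

Call a floater *ambiguous* if it is low and $\Lambda_i(u)\ge\delta^{1/4}$ for all $u\le\tau$. This depends only on its level and its reward sequence, and not on the algorithm. These events are independent across floaters. By Lemma 5,

$$
\Pr(i\text{ is not ambiguous})\le q+\delta^4\le\delta^{3/4}. \tag{13}
$$

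Call a run *flat* if the average count of the $M$ arms outside $\mathcal B$ exceeds the average count within $\mathcal B$ by at most $mT/(4M)$.

**Lemma 7.** *If the run is flat with probability at least $1/4$, then on some instance $\mathbb E\,\mathrm{Reg}_T=\Omega\big(L\min\{mT,(\Psi/\kappa)\sqrt{T\ell}\}\big)$.*

*Proof.* Let $P$ be the total number of pulls outside $\mathcal B$. A flat run satisfies

$$
\frac PM\le\frac{mT-P}{N-M}+\frac{mT}{4M},
$$

which rearranges to $mT-P\ge\frac34\cdot\frac{N-M}N\,mT$. By $\xi\le m/(2N)$ and (11),

$$
U\ge mT-P-(N-M)\xi T\ge\frac{N-M}{4N}\,mT\ge\frac{mT}{16}.
$$

Some instance in the support of the prior therefore has $\mathbb EU\ge mT/64$, and Lemma 4 applies to it. We have

$$
\Delta mT=\min\Big\{\frac{mT}4,\ \frac{k\sqrt{mMT\ell}}{100}\Big\}.
$$

Since $M\ge\max\{m,\kappa k\}$ and $k\ge k_0/800$, inequality (10) gives $k\sqrt{mM}\ge800^{-3/2}\Psi/\kappa$. □

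The algorithm may use its data to choose the rung at which the counts jump. A union bound over the rungs would require $\delta\lesssim1/k$. The next proof avoids that bound by conditioning on the whole history.

**Lemma 8.** *Under $(\varepsilon,\delta)$-parity, the run is flat with probability at least $1/4$.*

*Proof.* Let $\mathcal P$ be the event that all twins finish within $D$ pulls of one another. Then $\Pr(\mathcal P)\ge1-\delta\ge1/2$.

Let $\mathcal G$ be the event that every block contains at least 16 ambiguous floaters. Split each block into 16 parts of size $4\kappa$. By (13), a given part has no ambiguous floater with probability at most $\delta^{3\kappa}\le N^{-3}$. There are at most $N$ parts, so $\Pr(\mathcal G^c)\le N^{-2}\le1/8$.

Call $i\in F_a$ *exposed* if $n_i<K_a-D$ and $\Lambda_i(n_i)\ge\delta^{1/4}$. Let $\mathcal X$ be the event that at least 16 floaters are exposed. This event is determined by $H$.

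An exposed floater that is high is a twin of anchor $a$, and so it violates parity. By (12) and conditional independence, on $\mathcal X$ we have

$$
\Pr(\mathcal P\mid H)\le(1+\delta/2)^{-16}\le\frac1{1+8\delta}.
$$

Equivalently, $\Pr(\mathcal P\mid H)\le\Pr(\mathcal P^c\mid H)/(8\delta)$ on $\mathcal X$. Taking expectations gives $\Pr(\mathcal P\cap\mathcal X)\le1/8$. Hence

$$
\Pr(\mathcal P\cap\mathcal G\cap\mathcal X^c)\ge1/4 .
$$

We show that the run is flat on this event. Every bottom arm has at least $K_0-D$ pulls, so (11) gives

$$
K_0\le\frac{mT}{N-M}+D\le\frac{3mT}M+D .
$$

We claim that $K_a\le K_0+2aD$ for all $a$. Suppose that this holds for $a-1$. An ambiguous floater $i\in F_a$ is a twin of anchor $a-1$. Therefore

$$
n_i\le K_{a-1}+D\le\frac{3mT}M+2aD\le\tau,
$$

and so $\Lambda_i(n_i)\ge\delta^{1/4}$. If $K_a>K_{a-1}+2D$, every such floater is exposed. There are at least 16 of them, which contradicts $\mathcal X^c$. This proves the claim.

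Every arm is within $D$ pulls of the anchor of its level. Thus every arm has at most $K_0+(2k+1)D$ pulls, while every bottom arm has at least $K_0-D$. The difference is at most $4kD\le mT/(4M)$. □

Theorem 2 follows by taking the larger of the bounds in Lemmas 6 and 7.

*Proof of Corollary 1.* If $B_T\le mT/128$, Algorithm 1 is quota-respecting, and Theorem 1 applies. Otherwise, pull the arms in cyclic order, $m$ at a time. All counts then differ by at most one. Each is at least $\lfloor mT/N\rfloor\ge\xi T$, and the regret is at most $LmT$.

In both cases the regret is $\mathcal O(L\min\{mT,B_T\})$. The ratio to the lower bound in Theorem 2 is $\mathcal O(\kappa\sqrt{\Gamma/\ell})$. This is $\mathcal O(1)$ for $\delta\le1/N$, and $\mathcal O(\ln^{3/2}N)$ in general. □

### 5.4 Connection with Previous Results

Take $\delta=1/(NT)$, so that a high-probability regret bound also holds in expectation, up to an additive $L$. Under the hypotheses of Corollary 1 and for long horizons, the rate stated by Chen et al. (2025) is compatible with parity exactly when $\Psi=\mathcal O(\sqrt{mN})$. This is the condition $\varepsilon=\Omega(\varepsilon_0)$.

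Their fairness guarantee is asymptotic. An analogous asymptotic version of parity asks for $\varepsilon\to0$ as $T\to\infty$, with $N$ and $m$ fixed. However slowly $\varepsilon$ tends to zero, the optimal regret is then eventually $\Theta(LN\sqrt{mNT\ln(NT)})$, which is $N$ times their rate. At that price, Algorithm 1 keeps twins within a single pull of each other throughout the run.

Our lower bounds use the cardinality constraint only through $\sum_in_i\le mT$. They therefore also hold in the knapsack model of Chen et al. (2025, Section 6), with unit costs and a hard budget of $mT$.

## 6. Extension to Parity in Mean

Definition 1 protects all pairs simultaneously, and one might suspect that this causes the cost. It does not. Say that an algorithm has *$\varepsilon$-parity in mean* if $\mathbb E|n_i-n_j|\le D$ for each pair of twins on every instance.

**Theorem 3.** *Suppose that Assumption 1 holds.*

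*(a) If $D\ge2$, some algorithm has $\varepsilon$-parity in mean, and both $\mathbb E\,\mathrm{Reg}_T/L$ and $\mathbb E\,\mathrm{Vio}_T$ are $\mathcal O\big((\sqrt{mN}+\Psi)\sqrt{T\ln(2N/\varepsilon)}\big)$.*

*(b) If Assumption 2 holds and $\varepsilon\le1/8$, every quota-respecting algorithm with $\varepsilon$-parity in mean has a Bernoulli instance on which*

$$
\mathbb E\,\mathrm{Reg}_T=\Omega\Big(L\min\Big\{mT,\ \big(\sqrt{mN}+\Psi/\ln N\big)\sqrt T\Big\}\Big).
$$

*Proof.* For (a), run Algorithm 1 with tolerance $\lfloor D/2\rfloor$ and $\delta=\varepsilon/2$. Then $\mathbb E|n_i-n_j|\le D/2+\delta T=D$, and $\Psi$ increases by at most a factor of three.

For (b), use the constructions of Section 5.3 with the parameter $\delta=1/2$, so that $\kappa=\lceil\log_2N\rceil$. Lemma 6 used parity only to obtain $\Pr'(E)\le1/2$. This now follows from $\mathbb E'|\bar n-n_j|\le T/8$ and Markov's inequality. Lemmas 4, 5 and 7 did not use parity. It remains to replace Lemma 8.

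Let $d_i$ be the absolute difference between $n_i$ and the count of the anchor at the level of $i$. Then $\mathbb Ed_i\le D$. Define the truncated jumps

$$
J_a=\big(\min\{K_a,\tau\}-K_{a-1}\big)_+ .
$$

If $i\in F_a$ is ambiguous, then

$$
J_a\le d_i+\big(\min\{K_a,\tau\}-n_i\big)_+\le d_i+(K_a-n_i)_+\,\mathbf 1\{\Lambda_i(n_i)\ge\delta^{1/4}\}.
$$

The last term is determined by $H$. Where it is nonzero, (12) gives $\Pr(i\text{ low}\mid H)\le4\Pr(i\text{ high}\mid H)$. When $i$ is high, the term is at most $d_i$. Therefore

$$
\mathbb E\big[J_a\mathbf 1\{i\text{ ambiguous}\}\big]\le5D. \tag{14}
$$

Let $\mathcal G'$ be the event that every block has at least $b/4$ ambiguous floaters. By (13), each floater is ambiguous with probability above $0.4$. Hoeffding's inequality gives $\Pr(\mathcal G'^c)\le ke^{-2.88\kappa}\le N^{-3}$. Summing (14) over the block gives $\mathbb E[J_a\mathbf 1_{\mathcal G'}]\le20D$.

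Let $d'$ and $d''$ be the averages of $d_i$ inside and outside $\mathcal B$, and put

$$
S=d'+d''+\sum_aJ_a .
$$

Then $\mathbb E[S\mathbf 1_{\mathcal G'}]\le22kD$. By Markov's inequality and (11), with probability at least $\frac12-N^{-3}\ge\frac14$ we have

$$
S\le44kD\le\frac{mT}{4M}.
$$

Work on this event. Averaging over $\mathcal B$ gives $K_0\le3mT/M+d'$. By induction on $a$,

$$
\min\{K_a,\tau\}\le K_0+\sum_{a'\le a}J_{a'}\le\frac{3mT}M+S<\tau,
$$

so the truncation never takes effect. The average count outside $\mathcal B$ is thus at most $K_0+\sum_aJ_a+d''$, and the average within $\mathcal B$ is at least $K_0-d'$. Their difference is at most $S$. The run is flat, and Lemma 7 completes the proof. □

In contrast, with a common quota, the weaker requirement $\mathbb En_i=\mathbb En_j$ for identically distributed arms costs nothing. It suffices to permute the labels at random before running any algorithm. The price arises only when the pulls actually received must be close.

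## 7. Conclusions and Future Works

We have determined the minimax regret of equal treatment for equal arms, up to universal constants, for $\delta\le1/N$ under the hypotheses of Corollary 1. The answer has four regimes. Above the threshold $\varepsilon_0$, the rate stated for quotas alone is retained. Below the threshold $m/N^2$, it is multiplied by $N$.

Three questions remain. At constant confidence, and for parity in mean, our bounds differ by logarithmic factors. Our lower bounds assume a common quota that leaves half the capacity free, and nearly saturated quotas may make parity cheaper. Finally, we have not given a matching algorithm for knapsack constraints with unknown costs.
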